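# Consensus-Based Optimization on the Sphere: A Short Proof of Convergence to Global Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Fornasier, Huang, Pareschi and Sünnen on the convergence of consensus-based optimization on the sphere for well-prepared data. The argument follows only the mean of the particles. Its tangential drift is controlled by the dissipation of the variance, and this yields an explicit Lyapunov function. The same function serves for the particle system, the projected Euler–Maruyama scheme and the mean-field equation. No mean-field limit and no regularity theory are needed, and the objective function may be merely Lipschitz.

## 1 Introduction

### 1.1 Derivative-free optimization by consensus

Consensus-based optimization (CBO) minimizes a nonconvex function using only its values. A population of particles drifts towards a weighted barycenter that favors low values, under a noise that vanishes at consensus. The method is due to Pinnau, Totzeck, Tse and Martin [14], and its analysis through the variance of the mean-field law to Carrillo, Choi, Totzeck and Tse [2].

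Fornasier, Huang, Pareschi and Sünnen adapted CBO to hypersurfaces [4] and proved an error estimate for the resulting algorithm on the sphere [5, Theorem 1.1]. We prove that theorem by a more elementary route.

### 1.2 Consensus-based optimization on the sphere

Let $d\ge2$, and let $\mathcal E:\mathbb S^{d-1}\to[0,\infty)$ have Lipschitz constant $c_1$ for the Euclidean distance. This includes the $C^2$ objectives of [5]. We denote its extreme values by $\underline{\mathcal E}<\overline{\mathcal E}$, since for a constant function there is nothing to minimize. Given $\alpha,\lambda,\sigma>0$, put
$$
C_\alpha=e^{\alpha(\overline{\mathcal E}-\underline{\mathcal E})},\qquad K=(1+\alpha c_1)C_\alpha,\qquad \kappa=\frac{(d-1)\sigma^2}{2},\qquad P(v)=I-\frac{vv^T}{|v|^2}.
$$
The mean, variance and consensus point of a probability measure $\mu$ on the sphere are
$$
E(\mu)=\int v\,d\mu,\qquad V(\mu)=\frac12\int|v-E(\mu)|^2d\mu=\frac{1-|E(\mu)|^2}{2},\qquad v_\alpha(\mu)=\frac{\int v\,e^{-\alpha\mathcal E}d\mu}{\int e^{-\alpha\mathcal E}d\mu}.
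$$

The particles $V^1_t,\dots,V^N_t$ start independently with law $\rho_0$ and solve
$$
dV^i_t=\lambda P(V^i_t)c_t\,dt-\kappa|V^i_t-c_t|^2\frac{V^i_t}{|V_t^i|^2}\,dt+\sigma|V^i_t-c_t|P(V^i_t)\,dB^i_t. \tag{1.1}
$$
Here $c_t=v_\alpha(\rho^N_t)$, $\rho^N_t$ is the empirical measure, and the $B^i$ are independent Brownian motions in $\mathbb R^d$. The coefficients are Lipschitz near $(\mathbb S^{d-1})^N$, and Itô's formula gives $d|V^i_t|^2=0$. Hence there is a unique global solution, and it stays on the sphere.

A discrete-time approximation $(\hat V^i_n)$ has *order $m$* on $[0,T]$, with constant $\bar C_1$, if
$$
\frac1N\sum_{i=1}^N\mathbb E|\hat V^i_n-V^i_{n\Delta t}|^2\le\bar C_1(\Delta t)^{2m}\qquad\text{for }n\Delta t\le T. \tag{1.2}
$$
The algorithm of [5] is the projected Euler–Maruyama scheme, with $\hat V_0^i=V_0^i$ and
$$
\begin{aligned}
\tilde V^i_{n+1}&=\hat V^i_n+\Delta t\big(\lambda P(\hat V^i_n)\hat c_n-\kappa|\hat V^i_n-\hat c_n|^2\hat V^i_n\big)+\sigma|\hat V^i_n-\hat c_n|P(\hat V^i_n)\Delta B^i_n,\\
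\hat V^i_{n+1}&=\tilde V^i_{n+1}/|\tilde V^i_{n+1}|.
\end{aligned}\tag{1.3}
$$
Here $\hat c_n=v_\alpha(\hat\rho_n)$, $\hat\rho_n$ is the empirical measure of the iterates, and the $\Delta B^i_n$ are the Brownian increments.

Finally, $\rho_t$ denotes a weakly continuous, probability-valued solution with datum $\rho_0$ of the mean-field equation
$$
\partial_t\rho_t=-\lambda\nabla_{\mathbb S^{d-1}}\cdot\big(P(v)v_\alpha(\rho_t)\rho_t\big)+\frac{\sigma^2}{2}\Delta_{\mathbb S^{d-1}}\big(|v-v_\alpha(\rho_t)|^2\rho_t\big). \tag{1.4}
$$
Such a solution is constructed in [4]. We need it only to state the exponential rate.

### 1.3 Main result and sketch of its proof

Throughout, $C$ denotes an absolute constant that may change from line to line.

**Theorem 1.1.** *Assume that there are $C_0,\beta>0$ such that every $v\in\mathbb S^{d-1}$ admits a minimizer $v^*$ of $\mathcal E$ with*
$$
|v-v^*|\le C_0(\mathcal E(v)-\underline{\mathcal E})^\beta. \tag{1.5}
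$$
*Let $\rho_0$ and the parameters be well-prepared in the sense of Definition 2.1, with tolerance $\varepsilon$ and horizon $T=n_T\Delta t$, and let $\alpha$ be large enough, in the sense of (2.3). Then there is a minimizer $v^*$ with the following properties.*

*(i) For every scheme of order $m$, and for the scheme (1.3) with $m=1/2$,*
$$
\mathbb E\Big|\frac1N\sum_{i=1}^N\hat V^i_{n_T}-v^*\Big|^2\le C_1(\Delta t)^{2m}+\frac{C_2}{N}+C_3\,\varepsilon^{2\beta}, \tag{1.6}
$$
*where $C_2=CK^{16}$ and $C_3=C(1+9^\beta C_0^2)$. One can take $C_1=2\bar C_1$ for a scheme satisfying (1.2), and $C_1=C\lambda N(1+\lambda T)^{10}$ for (1.3).*

*(ii) For $t\le T$ one has $|E(\rho_t)-v^*|^2\le C_3\varepsilon^{2\beta}$. Consensus forms at the exponential rate $r=\lambda\vartheta-4C_\alpha\kappa>0$, in the sense that for all $t\geq0$*
$$
V(\rho_t)\le V(\rho_0)e^{-rt}+2\sup_{s\le t}\rho_s(\Gamma_s), \tag{1.7}
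$$
*where $\Gamma_s$ is the open cap of height $4\delta$ centered at $-E(\rho_s)/|E(\rho_s)|$. Moreover, with no remainder,*
$$
V(\rho_t)\le V(\rho_0)e^{-\kappa t}. \tag{1.8}
$$

*Sketch of the proof.* The outward drift of the mean is the rate at which the variance is dissipated. Lemma 2.1 bounds the squared tangential drift by a multiple of the variance times this dissipation. We measure the distance of the mean from its initial direction and add multiples of the variance and of its square. The dissipation of the added terms absorbs the tangential drift and the Itô correction. After a concave truncation, the expectation of this function grows by at most a factor $e$ on $[0,T]$. Finally, the initial direction is close to a minimizer by Jensen's inequality and (1.5).

### 1.4 Discussion

Theorem 1.1 contains [5, Theorems 1.1 and 3.1]:

- The accuracy called $\epsilon$ there is a constant times $\varepsilon^\beta$ plus nonnegative terms, so $\varepsilon^{2\beta}$ takes the place of $\epsilon^2$.
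- Since $\alpha(\overline{\mathcal E}-\underline{\mathcal E})\le C_\alpha$, the constant $C_2$ is polynomial in $C_\alpha$. It no longer involves $d$ or $T$.
- For (1.3), $C_1$ is linear in $N$ and polynomial in $\lambda$ and $T$.
- The exponential rate is made precise in [5, Proposition 3.2], as decay of the variance up to a remainder. Remark 2.1 recovers that statement from (1.7).

The proof in [5] combines strong convergence of the scheme, the quantitative mean-field limit of [4], and an asymptotic analysis of (1.4). The last step uses $L^2$ regularity of $\rho_t$ and a differential inequality for $\int e^{-\alpha\mathcal E}d\rho_t$. We use none of these. As in [5], the result is local in nature, because well-preparation places the initial mean near a minimizer.

We know of no other proof of the theorem. The anisotropic version [6] follows the same three steps. The global results [1, 7] concern Euclidean CBO, and [12] treats the mean-field equation of a different, intrinsic dynamics with cutoffs.

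Several ingredients have precedents.

- The use of $2V=1-|E|^2$, the combination of Laplace's principle with (1.5), and the splitting off of an antipodal cap come from [5].
- Following the modulus and the direction of the mean separately is standard for Kuramoto-type models [8, 11]. For the flow without weights or noise, Chen, Lin and Parmaksiz [3] control the motion of the mean direction without assuming synchronization.
- Euclidean CBO is analyzed at the particle level in [9, 10]. Estimate (3.1) below is a tangential variant of the observation of Gerber, Hoffmann, Kim and Vaes [9] that the weighted and unweighted means agree to second order.
- Lemma 2.3 is the classical weak-error expansion [13], with the constants tracked.

Our contribution is the drift inequality of Lemma 2.1 and the Lyapunov function of Proposition 2.1.

### 1.5 Organization of the paper

Section 2 states the hypotheses and three lemmas, constructs the Lyapunov function and proves the theorem. Section 3 proves the lemmas.

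## 2 Global optimization guarantees

### 2.1 Well-preparation

Write $\mathcal V_0=V(\rho_0)$ and $Z_0=\int e^{-\alpha\mathcal E}d\rho_0$.

**Definition 2.1** ([5, Definition 3.1]). Let $\varepsilon>0$ and $0<\vartheta<\delta\ll1$, and set
$$
r=\lambda\vartheta-4C_\alpha\kappa,\qquad R=\frac{\lambda C_T}{r}\,\delta^{(d-2)/4}.
$$
The data are *well-prepared* if $r>0$ and
$$
C_\alpha^{2\max\{1,\beta\}}(\mathcal V_0+R)^{\frac12\min\{1,\beta\}}+\varepsilon^\beta<\frac{\delta-\vartheta}{C^*}, \tag{2.1}
$$
$$
\mathcal V_0+R\le\min\Big\{\frac{Z_0^2}{T},\ \frac{Z_0^4}{\lambda^2T},\ \frac38\Big\}. \tag{2.2}
$$

In [5], $C^*$ and $C_T$ are particular constants arising in the proof, and $\rho_0$ has an $L^2$ density. We allow any $C^*>0$, any $C_T\ge0$ and any probability measure $\rho_0$. For $\delta\ll1$ it suffices that $\delta\le\frac14\min\{1,C^*\}^2$.

By "$\alpha$ large enough" we mean that $\alpha\ge1$ and
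$$
-\frac1\alpha\log Z_0\le\underline{\mathcal E}+\varepsilon,\qquad \frac{1+\alpha c_1}{C_\alpha}\le\min\Big\{\varepsilon,\varepsilon^\beta,\frac15\Big\}. \tag{2.3}
$$
The first inequality is the Laplace condition imposed on $\alpha$, with $\varepsilon/2$, in the proof of [5, Proposition 3.1]. The second holds for all $\alpha$ above a threshold depending only on $\mathcal E$, $\varepsilon$ and $\beta$.

We use well-preparation through the following consequences:
$$
4\kappa\le\lambda,\qquad \lambda T\mathcal V_0\le1,\qquad K\sqrt{\mathcal V_0}\le\min\Big\{\varepsilon,\varepsilon^\beta,\frac15\Big\},\qquad \mathcal V_0\le\frac\delta4. \tag{2.4}
$$
The first follows from $r>0$. Multiplying the first two bounds in (2.2) gives $(\lambda T\mathcal V_0)^2\le Z_0^6\le1$, which is the second. From (2.1) we get $C_\alpha^2\sqrt{\mathcal V_0}\le\delta/C^*\le\sqrt\delta/2\le1$. Together with (2.3), this gives the last two.

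We assume (2.3) and (2.4) from now on, and set $u_0=E(\rho_0)/|E(\rho_0)|$.

### 2.2 Auxiliary lemmas

For a probability measure $\mu$ on the sphere, with $x=E(\mu)$ and $c=v_\alpha(\mu)$, define
$$
b=\int\big(\lambda P(v)c-\kappa|v-c|^2v\big)d\mu,\qquad \Sigma=\frac{\sigma^2}{N}\int|v-c|^2P(v)\,d\mu.
$$
For $f\in C^2(\mathbb R^d)$, put
$$
\mathcal Lf(\mu)=\langle\nabla f(x),b\rangle+\tfrac12\operatorname{tr}\big(\Sigma\,\nabla^2f(x)\big).
$$
By Itô's formula, the empirical mean $X_t=E(\rho^N_t)$ satisfies
$$
\frac{d}{dt}\mathbb Ef(X_t)=\mathbb E\,\mathcal Lf(\rho^N_t). \tag{2.5}
$$
Testing (1.4) against the coordinate functions gives $\frac d{dt}E(\rho_t)=b(\rho_t)$. Thus (2.5) also holds for $N=\infty$, with $\rho_t^\infty=\rho_t$ and $\Sigma=0$.

The first lemma is the key estimate.

**Lemma 2.1.** *Suppose that $V=V(\mu)$ satisfies $20K^2V\le1$. Put $u=x/|x|$ and $S=\int(1-\langle u,v\rangle^2)\,d\mu$. Then*
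$$
\langle x,b\rangle\ge\frac\lambda4S+\kappa V,\qquad |P(u)b|^2\le16\lambda K^2\,V\langle x,b\rangle.
$$

The second identifies the minimizer of Theorem 1.1.

**Lemma 2.2.** *There is a minimizer $v^*$ with $|u_0-v^*|\le C_0(3\varepsilon)^\beta$.*

The third is the discrete counterpart of (2.5). Write $\hat X_n=E(\hat\rho_n)$.

**Lemma 2.3.** *Let the derivatives of $f\in C^4(\mathbb R^d)$ of orders $1$ to $4$ have operator norm at most $M$ on the closed unit ball. If $\lambda\Delta t\le1/2$, the scheme (1.3) satisfies*
$$
\big|\,\mathbb E[f(\hat X_{n+1})\mid\hat V_n]-f(\hat X_n)-\Delta t\,\mathcal Lf(\hat\rho_n)\big|\le CM(\lambda\Delta t)^2.
$$

### 2.3 A Lyapunov function for the mean

Let $h(x)=1-\langle x,u_0\rangle$ and $W(x)=\frac12(1-|x|^2)$, so that $W(E(\mu))=V(\mu)$. Define
$$
\Phi=h+A_1W+A_2W^2,\qquad A_2=4\lambda TK^2,\qquad A_1=20K^2+\frac{8A_2}{N},
$$
and truncate it by setting
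$$
f=\psi\circ\Phi,\qquad \psi(s)=1-(1-s)_+^5.
$$
The function $\psi$ is $C^4$, nondecreasing and concave, and it is constant on $[1,\infty)$. For $s\ge0$ it satisfies $\min\{s,1\}\le\psi(s)\le5s$ and $s\psi'(s)\le\psi(s)$.

**Proposition 2.1.** *For every $N\in\mathbb N\cup\{\infty\}$:*

*(a) $|x-u_0|^2\le4f(x)$ whenever $|x|\le1$;*

*(b) $\mathcal Lf(\mu)\le f(E(\mu))/T$ for every probability measure $\mu$ on the sphere;*

*(c) $\mathbb Ef(X_0)\le400K^2(\mathcal V_0+1/N)$.*

*Proof.* (a) On the unit ball, $W\ge0$ and $|x-u_0|^2=2h-2W$. Hence $0\le W\le h$, and
$$
|x-u_0|^2\le\min\{2h,4\}\le4\min\{\Phi,1\}\le4f.
$$

(b) If $\Phi(x)\ge1$, then $\mathcal Lf(\mu)=0$. Suppose that $\Phi(x)<1$. Then $20K^2V<1$, so Lemma 2.1 applies. Also $h<1$, so $\langle u_0,u\rangle>0$. We have
$$
\nabla\Phi=-u_0-(A_1+2A_2V)x,\qquad \nabla^2\Phi=2A_2\,xx^T-(A_1+2A_2V)I.
$$
Since $\langle u,b\rangle\ge0$ and $x\perp P(u)b$, Young's inequality and Lemma 2.1 give
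$$
\begin{aligned}
-\langle u_0,b\rangle&=-\langle u_0,u\rangle\langle u,b\rangle+\langle x-u_0,P(u)b\rangle\\
&\le\frac hT+\frac T2|P(u)b|^2\le\frac hT+2A_2V\langle x,b\rangle.
\end{aligned}
$$
Therefore $\langle\nabla\Phi,b\rangle\le h/T-A_1\langle x,b\rangle$.

For the second-order term, use $|v-c|\le2$, $\langle x,P(v)x\rangle\le1-\langle u,v\rangle^2$ and $\sigma^2\le2\kappa\le\lambda/2$:
$$
\tfrac12\operatorname{tr}(\Sigma\nabla^2\Phi)\le A_2\langle x,\Sigma x\rangle\le\frac{2A_2\lambda S}{N}\le\frac{8A_2}{N}\langle x,b\rangle\le A_1\langle x,b\rangle.
$$
Adding the two estimates gives $\mathcal L\Phi\le h/T\le\Phi/T$. By concavity of $\psi$,
$$
\mathcal Lf\le\psi'(\Phi)\,\mathcal L\Phi\le\frac{\Phi\,\psi'(\Phi)}{T}\le\frac fT.
$$

(c) The variable $h(X_0)$ is the average of $N$ independent variables with values in $[0,2]$ and mean $1-|E(\rho_0)|\le2\mathcal V_0$. For $N=\infty$ it equals this mean. Hence
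$$
\mathbb Eh(X_0)\le2\mathcal V_0,\qquad \mathbb E[h(X_0)^2]\le4\mathcal V_0(\mathcal V_0+1/N).
$$
By (2.4), $A_2\mathcal V_0\le4K^2$. Since $W\le h$,
$$
\mathbb E\Phi(X_0)\le2(1+A_1)\mathcal V_0+4A_2\mathcal V_0(\mathcal V_0+1/N)\le80K^2(\mathcal V_0+1/N).
$$
The claim follows from $f\le5\Phi$. ∎

### 2.4 Proof of the main result

*Proof of Theorem 1.1.* **Continuous time.** By (2.5), Proposition 2.1(b) and Grönwall's inequality, $\mathbb Ef(X_t)\le e\,\mathbb Ef(X_0)$ for $t\le T$. Parts (a) and (c), Lemma 2.2 and the bound $K^2\mathcal V_0\le\varepsilon^{2\beta}$ then give
$$
\mathbb E|X_t-v^*|^2\le8\,\mathbb Ef(X_t)+2|u_0-v^*|^2\le\frac{CK^2}{N}+C_3\varepsilon^{2\beta}. \tag{2.6}
$$
For $N=\infty$ this is the first claim of (ii). For a scheme of order $m$, (1.2) gives $\mathbb E|\hat X_{n_T}-X_T|^2\le\bar C_1(\Delta t)^{2m}$, and (1.6) follows after doubling the constants.

**The projected scheme.** Put $\eta=\lambda\Delta t$. The left side of (1.6) is at most $4$, so we may assume $\eta\le1/2$. The derivatives of $\Phi$ on the unit ball are bounded by $CK^2(1+\lambda T)$, so Lemma 2.3 applies to $f$ with $M=CK^8(1+\lambda T)^4$. Together with Proposition 2.1(b), it gives
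$$
\mathbb Ef(\hat X_{n+1})\le(1+\Delta t/T)\,\mathbb Ef(\hat X_n)+CM\eta^2.
$$
Thus $\mathbb Ef(\hat X_{n_T})\le e\big(\mathbb Ef(X_0)+CM\lambda T\eta\big)$. As in (2.6), we obtain
$$
\mathbb E|\hat X_{n_T}-v^*|^2\le CK^8(1+\lambda T)^5\eta+\frac{CK^2}{N}+C_3\varepsilon^{2\beta}. \tag{2.7}
$$
This already has the form (1.6) with $m=1/2$, with constants independent of $N$ and $d$. The constants stated in the theorem, which match the dependences listed in [5], follow from
$$
K^8(1+\lambda T)^5\eta\le\frac{K^{16}}N+N(1+\lambda T)^{10}\eta^2,\qquad \eta^2\le\lambda\Delta t.
$$

**Exponential decay.** Along (1.4) we have $\dot V=-\langle x,b\rangle$. By Lemma 2.1, $V$ is nonincreasing as long as $20K^2V\le1$. Since $20K^2\mathcal V_0\le4/5$, this condition holds for all times. Hence
$$
\dot V\le-\frac\lambda4S-\kappa V,
$$
which gives (1.8).

Write $z=\langle u,v\rangle$, so that $\int(1-z)\,d\rho_t=1-|x|\ge V$. Outside $\Gamma_t$ we have $1-z^2\ge4\delta(1-z)$, and everywhere $1-z\le2$. Therefore $S\ge4\delta\big(V-2\rho_t(\Gamma_t)\big)$, and
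$$
\dot V\le-\lambda\delta\big(V-2\rho_t(\Gamma_t)\big).
$$
Since $\lambda\delta>r$, Grönwall's inequality gives (1.7). ∎

**Remark 2.1** (The remainder in [5]). Let $\rho_0\in L^2$, and let $a_\delta$ be the area of a cap of height $\delta$. Markov's inequality and (2.4) give $\rho_t(\Gamma_t)\le2\mathcal V_0\le1/2$. They also show that the cap of height $\delta$ centered at $u_0$ has $\rho_0$-mass at least $1-2\mathcal V_0/\delta\ge1/2$. By the Cauchy–Schwarz inequality,
$$
\rho_t(\Gamma_t)\le\tfrac12\le\|\rho_0\|_2\,a_\delta^{1/2}. \tag{2.8}
$$
In the proof of [5, Proposition 3.2], $C_T$ is chosen so that
$$
C_T\,\delta^{(d-2)/4}\ge4\sup_{t\le T}\|\rho_t\|_2\,a_\delta^{1/2}.
$$
Since $\lambda/r\geq1$, (1.7) and (2.8) yield $V(\rho_t)\le\mathcal V_0e^{-rt}+R$, which is the assertion of that proposition.

The rate in (1.8) is also of the form announced in [5, Theorem 1.1]. Indeed, $\kappa=\lambda\vartheta'-4C_\alpha\kappa$ with $\vartheta'=(4C_\alpha+1)\kappa/\lambda\in(0,1)$.

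**Remark 2.2** (Why we allow any $C_T\ge0$). The $L^2$ bound on the cap is very crude. With the choice of $C_T$ just recalled, (2.8) forces $R\ge2$, which is incompatible with (2.2). Our proof of Theorem 1.1 makes no use of this incompatibility. It covers $C_T=0$, where the hypotheses are weakest and can be met as follows:

1. Fix $\lambda$, $T$, $\delta$ and $\vartheta$, and take $\varepsilon^\beta<(\delta-\vartheta)/C^*$.
2. Choose $\alpha\ge1$ satisfying the second inequality in (2.3), and then $\sigma$ so small that $r>0$.
3. Let $\rho_0$ be uniform on a sufficiently small cap around a minimizer.

## 3 Auxiliary results and proofs

*Proof of Lemma 2.1.* Put $q=1-|x|$, so that $V\le q\le2V\le1/(10K^2)$. Decompose
$$
v=zu+y,\qquad c=au+w,\qquad y,w\perp u.
$$
By the choice of $u$,
$$
\int y\,d\mu=0,\qquad \int|v-u|^2d\mu=2\int(1-z)\,d\mu=2q,\qquad \int|y|^2d\mu=S\le2q.
$$

The normalized weight $g=e^{-\alpha\mathcal E}/\int e^{-\alpha\mathcal E}d\mu$ is at most $C_\alpha$ and has Lipschitz constant at most $L=\alpha c_1C_\alpha$. Note that $K=C_\alpha+L$. Using $\int y\,d\mu=0$ and the Cauchy–Schwarz inequality, we find
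$$
0\le1-a=\int(1-z)g\,d\mu\le C_\alpha q,\qquad |w|=\Big|\int\big(g(v)-g(u)\big)y\,d\mu\Big|\le L\sqrt{2qS}. \tag{3.1}
$$
In particular, $|c|\ge a\ge9/10$ and $|c-u|\le2Kq$.

Expanding $|v-c|^2=1+|c|^2-2\langle c,v\rangle$ in the definition of $b$ gives the identity
$$
b=(\lambda-2\kappa)\int P(v)c\,d\mu+\kappa\big(2c-(1+|c|^2)x\big). \tag{3.2}
$$

We first take components along $u$. We have $\langle u,P(v)c\rangle=a(1-z^2)-z\langle w,y\rangle$ and $0\le1-z\le|v-u|$. Hence, by (3.1),
$$
\begin{aligned}
\int\langle u,P(v)c\rangle\,d\mu&=aS+\int(1-z)\langle w,y\rangle\,d\mu\\
&\ge aS-|w|\sqrt{2qS}\ge(1-2Kq)S\ge\tfrac45S.
\end{aligned}
$$
For the second term of (3.2),
$$
\big\langle u,\,2c-(1+|c|^2)x\big\rangle=(1+|c|^2)q-|c-u|^2\ge\big(\tfrac95-4K^2q\big)q\ge\tfrac75q.
$$
Since $\lambda-2\kappa\ge\lambda/2$ and $|x|\ge9/10$, we conclude that
$$
\langle x,b\rangle\ge\tfrac9{10}\big(\tfrac25\lambda S+\tfrac75\kappa q\big)\ge\tfrac\lambda4S+\kappa V.
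$$

Using $\int y\,d\mu=0$ once more, the component of (3.2) orthogonal to $u$ is
$$
P(u)b=\lambda w-(\lambda-2\kappa)\int\langle c,v-u\rangle\,y\,d\mu.
$$
By (3.1) and $|c|\le1$, its norm is at most $\lambda(L+1)\sqrt{2qS}\le2\lambda K\sqrt{VS}$. Squaring and using $\lambda S\le4\langle x,b\rangle$ gives the second inequality. ∎

*Proof of Lemma 2.2.* Consider the probability measure $\nu=Z_0^{-1}e^{-\alpha\mathcal E}\rho_0\le C_\alpha\rho_0$. By Jensen's inequality and (2.3),
$$
\int\mathcal E\,d\nu\le\frac1\alpha\log\int e^{\alpha\mathcal E}d\nu=-\frac1\alpha\log Z_0\le\underline{\mathcal E}+\varepsilon.
$$
Moreover, $\int|v-u_0|^2d\rho_0=2(1-|E(\rho_0)|)\le4\mathcal V_0$. Since $\alpha\ge1$, (2.4) gives
$$
\mathcal E(u_0)-\int\mathcal E\,d\nu\le c_1C_\alpha\int|v-u_0|\,d\rho_0\le2K\sqrt{\mathcal V_0}\le2\varepsilon.
$$
Thus $\mathcal E(u_0)\le\underline{\mathcal E}+3\varepsilon$, and (1.5) applied at $u_0$ concludes the proof. ∎

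*Proof of Lemma 2.3.* Condition on $\hat V_n=\mathbf v=(v^1,\dots,v^N)$. We absorb the projection into the test function by setting
$$
F(y^1,\dots,y^N)=f\Big(\frac1N\sum_{i=1}^N\frac{y^i}{|y^i|}\Big).
$$
Then $f(\hat X_{n+1})=F(\mathbf v+\gamma+\xi)$, where $\gamma$ and $\xi$ are the deterministic and the centered Gaussian increments in (1.3). With $\eta=\lambda\Delta t$, the bound $4\kappa\le\lambda$ gives
$$
|\gamma^i|\le2\eta,\qquad \mathbb E|\xi^i|^2\le8\kappa\Delta t\le2\eta,\qquad \mathbb E|\xi^i|^4\le3\big(\mathbb E|\xi^i|^2\big)^2\le12\eta^2.
$$
In the norm $\|\zeta\|=\big(\frac1N\sum_i|\zeta^i|^4\big)^{1/4}$ we therefore have $\|\gamma\|\le2\eta$ and $\mathbb E\|\xi\|^4\le12\eta^2$.

Along the segment from $v^i$ to $v^i+\gamma^i+\xi^i$, the component in the direction $v^i$ is at least $1-4\kappa\Delta t\ge1/2$. On $\{|y|\ge1/2\}$, the first four derivatives of $y\mapsto y/|y|$ have operator norms bounded by an absolute constant. The chain rule and Hölder's inequality thus give, on the whole segment,
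$$
\big|D^kF[\zeta_1,\dots,\zeta_k]\big|\le CM\,\|\zeta_1\|\cdots\|\zeta_k\|,\qquad 1\le k\le4.
$$

Expand $F$ at $\mathbf v$ to third order and take expectations. The terms odd in $\xi$ vanish. The terms
$$
D^2F[\gamma,\gamma],\qquad D^3F[\gamma,\gamma,\gamma],\qquad \mathbb E\,D^3F[\gamma,\xi,\xi]
$$
and the expected fourth-order remainder are each at most $CM\eta^2$ in absolute value. What remains is
$$
F(\mathbf v)+DF[\gamma]+\tfrac12\,\mathbb E\,D^2F[\xi,\xi].
$$
The first term is $f(\hat X_n)$. The other two add up to $\Delta t$ times the generator of (1.1) applied to $F$ at $\mathbf v$. Solutions of (1.1) stay on $(\mathbb S^{d-1})^N$, where $F$ equals $f$ evaluated at the empirical mean. So these two terms equal $\Delta t\,\mathcal Lf(\hat\rho_n)$. ∎

## 4 Conclusions

For well-prepared data, the error estimate for CBO on the sphere follows from a drift inequality for the mean and one Lyapunov function. The argument also gives the bound (2.7), whose constants do not involve $N$ or $d$, and exponential decay of the mean-field variance without a remainder. It relies on a small initial variance. The conjecture of [5] that well-preparation can be dropped is not addressed here.
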